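\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eq}{\mathrm e_q}

\title{Exponential Advantage of CV-QAOA:\\ Constant-Depth Quantum Optimization of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In their study of the Continuous-Variable Quantum Approximate Optimization Algorithm (CV-QAOA), Bharadwaj, Luo and Zhou asked for problems that need polynomially many quantum queries but exponentially many classical queries in the dimension $d$. We give such a problem in which neither the parameters of the algorithm nor the smoothness of the cost depends on $d$. Each cost has a unique global minimizer, a Hessian bounded by an absolute constant, and a global well of depth $\Theta(d)$. Nine steps of CV-QAOA, with angles in $\{1,2\}$ and a Gaussian initial state of unit width, reach $99\%$ of this depth with probability $1-O(1/d)$. A classical algorithm needs $2^{\Theta(d)}$ queries to enter the well, even with exact values and derivatives. The separation holds at every initial width $1\le\sigma\le\sqrt d$, with depth $\Theta(\sigma^2d)$. The endpoint is sharp: for $\sigma\gg\sqrt d$, gradient descent with momentum finds any such well that CV-QAOA finds. We also give explicit, efficiently computable costs of the same smoothness that eight steps minimize, and whose minimization is as hard as factoring. The main tool is an exact construction of lattice-encoded qudits from Gaussian states by finitely many smooth phases.
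\end{abstract}

\section{Introduction}

A basic task in continuous optimization is to minimize a function $C:\RR^d\to\RR$ whose Hessian is bounded independently of $d$. This is the setting in which gradient methods run with a fixed step size. Quantum Hamiltonian Descent (QHD)~\cite{QHD} and CV-QAOA~\cite{Verdon,BLZ} replace the trajectory of a gradient method by a wavefunction. How much can this gain when the landscape is smooth and the evolution is short?

Bharadwaj, Luo and Zhou~\cite{BLZ} proved that CV-QAOA solves the rotated double well with $O(1)$ queries and the rotated square well with $d^{o(1)}$ queries. They also gave polynomial-query classical algorithms for both problems, and they dequantized one step of CV-QAOA from a point-like initial state. They left open whether the classical cost can be exponential in $d$, whether dequantization extends to more steps or wider states, and whether an advantage remains once parameter selection and oracle implementation are counted.

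There is a reason to expect little from constant depth. A constant number of gradient steps is a Lipschitz map, so it sends a Gaussian to a concentrated distribution. Exponential quantum speedups instead tend to use sharply separated basis states with unrelated phases. Writing such phases directly on the cells of a grid requires transition layers of width about $1/d$, so the Hessian or the angles must grow with $d$.

In this paper we show that diffraction removes this obstacle. A few smooth phases make the wavefunction vanish exactly between the cells. This yields an exponential separation with constant depth, constant angles and constant smoothness.

\subsection{CV-QAOA and the query model}

Let $\hat B=\frac12|\hat p|^2$ with $\hat p=-i\nabla$, and let $\phi_\sigma(x)=(2\pi\sigma^2)^{-1/4}e^{-x^2/4\sigma^2}$. The $p$-step CV-QAOA of width $\sigma$ prepares
\begin{equation}\label{eq:qaoa}
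e^{-i\beta_p\hat B}e^{-i\gamma_pC(\hat x)}\cdots e^{-i\beta_1\hat B}e^{-i\gamma_1C(\hat x)}\,\phi_\sigma^{\otimes d}
\end{equation}
and returns the result $X$ of a position measurement~\cite{BLZ}. All our separations use the schedule
\begin{equation}\label{eq:angles}
\beta_1=\dots=\beta_p=1,\qquad \gamma_1=1,\qquad \gamma_2=\dots=\gamma_p=2 .
\end{equation}

\begin{definition}[Query model]
A \emph{phase query} is one application of $e^{-i\gamma C(\hat x)}$. A \emph{classical query} at $x$ returns $C(x)$ and every derivative of $C$ that exists at $x$, with unlimited precision. Classical algorithms may be randomized and adaptive, and their computation is unrestricted.
\end{definition}

The quantum algorithm needs little precision. With \eqref{eq:angles} and $p\le9$, changing $C$ by at most $\delta$ changes the state by at most $17\delta$. Thus $O(\log d)$ fractional bits suffice, as in~\cite{BLZ}.

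We write $\|\nabla^jC\|$ for the supremum of $|\nabla^jC(x)[u_1,\dots,u_j]|$ over all $x$ and all unit vectors $u_i$. For $j=2$ this is the largest operator norm of the Hessian.

\begin{definition}[Smooth well]\label{def:well}
A function $C\in C^k(\RR^d)$ is a \emph{$(k,L)$-smooth well} of radius $\rho$ if $\|\nabla^jC\|\le L$ for $2\le j\le k$, and there is a point $x_*$ with $|x_*|\le L\rho$ such that
\[
C(x)=\tfrac12\bigl(|x-x_*|^2-\rho^2\bigr)\ \text{ if }|x-x_*|\le\rho,\qquad C(x)\ge0\ \text{ otherwise}.
\]
\end{definition}

The unique global minimizer is $x_*$, and $x_*=x-\nabla C(x)$ at every point with $C(x)<0$. The depth $\rho^2/2$ is a constant fraction of the range of $C$ on the search ball $|x|\le L\rho$. Entering the well is therefore an optimization task of constant relative accuracy.

\subsection{Summary of results}

Our main result concerns a family that we call the Holographic Well.

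\begin{thm}[Informal: exponential advantage at constant depth]\label{inf:main}
For every $k\ge2$ there is a constant $L$ with the following property. For all large $d$ and all $1\le\sigma\le\sqrt d$, there is a family of $(k,L)$-smooth wells of radius $\Theta(\sigma\sqrt d)$ on which:
\begin{enumerate}
\item nine-step CV-QAOA with the schedule \eqref{eq:angles} satisfies $C(X)\le0.99\min C$ with probability $1-O(1/d)$, for every instance;
\item finding a point with $C<0$ takes $2^{\Theta(d)}$ classical queries.
\end{enumerate}
\end{thm}

The formal statements are Theorems~\ref{thm:quantum} and~\ref{thm:classical}. At $\sigma=1$ every parameter of the algorithm is $1$ or $2$, so no training is needed. The classical lower bound matches exhaustive search up to the constant in the exponent.

The advantage in cost is $\Theta(\sigma^2d)$, so a wider initial state is a resource. This may be unexpected, because a wide state on a smooth landscape looks semiclassical. Our second result shows that the classical limit does set in, and that it sets in where Theorem~\ref{inf:main} stops (Theorem~\ref{thm:dequant} and Corollary~\ref{cor:sharp}).

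\begin{thm}[Informal: the threshold is $\sigma\asymp\sqrt d$]
Suppose the Hessian and the sums $\sum|\beta_t|$ and $\sum|\gamma_t|$ are bounded by constants. At any depth $p$ and width $\sigma$, gradient descent with momentum uses $p$ queries to reproduce the output of CV-QAOA within Wasserstein distance $O(d)$. Consequently Theorem~\ref{inf:main} fails when $\sigma/\sqrt d\to\infty$.
\end{thm}

The advantage does not depend on an oracle (Theorem~\ref{thm:factor}).

\begin{thm}[Informal: explicit costs]
Each product $M$ of two distinct odd primes defines an efficiently computable $(k,L)$-smooth well in dimension $\mathrm{poly}(\log M)$. Eight-step CV-QAOA with $\sigma=1$ reaches $99\%$ of its depth, and every point of negative cost reveals the factors of $M$.
\end{thm}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Domain & Quantum queries & Classical queries\\
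\midrule
Rotated double well~\cite{BLZ} & $\RR^d$ & $O(1)$ & $\tilde\Theta(d)$\\
Rotated square well~\cite{BLZ} & $\RR^d$ & $d^{o(1)}$ & $O(d^2\log d)$\\
Leng et al.~\cite{LWWZ} & box in $\RR^d$, accuracy $1/\mathrm{poly}(d)$ & $\mathrm{poly}(d)$ & $\exp(d^{\Omega(1)})$\\
Herman et al.~\cite{Depth} & $\{0,1\}^d$ & $O(1)$ & $2^{\Omega(d)}$\\
Holographic Well & $\RR^d$, constant Hessian and accuracy & $9$ & $2^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\caption{Query separations for QAOA, CV-QAOA and QHD. Accuracy is relative to the range of the cost on the search region.}
\end{table}

\subsection{Related work}

Rotated separable costs were introduced as benchmarks for QHD in~\cite{LZW} and studied further in~\cite{Mechanisms,BLZ}. Their exponential hardness applies to particular classical solvers only. Leng, Wu, Wu and Zheng~\cite{LWWZ} proved a bound $\exp(d^{\Omega(1)})$ against all classical algorithms. Their quantum algorithm is QHD with an auxiliary potential, run for polynomial time. Zheng~\cite{Zheng} obtained a subexponential advantage for plain adiabatic optimization on the hypercube.

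The closest result is that of Herman et al.~\cite{Depth}, who gave a constant-versus-exponential separation for the qubit QAOA~\cite{FGG}. Their source of classical hardness, like ours, is a hidden subspace in the manner of Simon~\cite{Simon}. They also turn the mixer into a Fourier transform by adding a fixed term to the cost. We claim no novelty for this discrete part. Our contribution is to obtain the separation from Gaussian states on a landscape with dimension-free derivatives, and to carry it up to the largest possible length scale. Encoding factoring in an objective function is likewise known~\cite{Szegedy}. What is new in Theorem~\ref{thm:factor} is that the objective is smooth and a fixed general-purpose circuit minimizes it.

Our construction borrows three further ideas: Zernike's phase contrast~\cite{Zernike}, the Talbot array illuminator~\cite{Talbot}, and the lattice codes of Gottesman, Kitaev and Preskill~\cite{GKP,HP}.

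Our classical sampler is the Wigner phase-space method~\cite{Heller}. Golse and Paul~\cite{GP} and Cotler and Hern\'andez~\cite{CH} bound the Wasserstein error of classical dynamics by $O(\sqrt{d\hbar})$ for mixtures of coherent states. For arbitrary states, the bound in~\cite{CH} has an unspecified dependence on $d$. For the dynamics \eqref{eq:qaoa}, our results show that the correct order is $d$, already for squeezed Gaussian inputs.

\subsection{Outline of the paper}

Section~\ref{sec:masks} compiles a sequence of different phases into one cost function. Section~\ref{sec:register} uses such phases to run discrete Fourier circuits. Section~\ref{sec:well} defines the Holographic Well and the explicit costs, and analyzes CV-QAOA on them. Section~\ref{sec:classical} treats classical algorithms. Two analytic proofs are given in the appendices.

\section{Smooth phase masks in arbitrary dimension}\label{sec:masks}

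In this section we reduce the design of a cost function to the design of one phase, or \emph{mask}, for each step.

Fix $k\ge2$. Except in Section~\ref{sec:dequant} and Appendix~\ref{app:dequant}, we assume that $d$ is large and $1\le\sigma\le\sqrt d$, and we put $\Delta=\sigma\sqrt d$. Constants, including those hidden by $\lesssim$ and $O(\cdot)$, depend only on $k$. Fix a smooth even function $\chi:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The unitary Fourier transform is $\cF\psi=\hat\psi$, and $\kappa$ denotes a momentum variable.

Call a real $C^k$ function $\xi$ \emph{tame}, and a $C^k$ function $\zeta$ with values in $[0,1]$ a \emph{cutoff}, if for $2\le j\le k$
\[
|\xi|\lesssim\Delta^2,\quad|\nabla\xi|\lesssim\Delta,\quad\|\nabla^j\xi\|\lesssim1;\qquad\qquad
|\nabla\zeta|\lesssim\Delta^{-1},\quad\|\nabla^j\zeta\|\lesssim\Delta^{-2}.
\]
By the Leibniz rule, $\zeta\xi$ is tame whenever $\xi$ obeys these bounds on the support of $\zeta$. A diagonal tensor of order at least two has norm equal to its largest absolute entry. Hence a sum $\sum_ih_i(x_i)$ of univariate functions with bounded $C^k$ norms is tame. The following lemma supplies masks that are far from separable.

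\begin{lemma}[Dimension-free bumps]\label{lem:bump}
Let $\|h_i\|_{C^k}\lesssim1$ and $r\gtrsim1$. Then $\zeta(x)=\chi\bigl(r^{-2}\sum_ih_i(x_i)^2\bigr)$ satisfies $|\nabla\zeta|\lesssim r^{-1}$ and $\|\nabla^j\zeta\|\lesssim r^{-2}$ for $2\le j\le k$.
\end{lemma}

\begin{proof}
Let $S=r^{-2}\sum_ih_i^2$. On the support of $\zeta$ we have $S\le2$, so $|\nabla S|^2=4r^{-4}\sum_ih_i^2(h_i')^2\lesssim r^{-2}$. Higher derivatives of $S$ are diagonal and have norm $\lesssim r^{-2}$. For $j\ge2$, each term in the chain rule for $\nabla^j\chi(S)$ contains a higher derivative of $S$ or two factors $\nabla S$.
\end{proof}

Write $x=(x_0,y)\in\RR\times\RR^{d-1}$ and let $p\in\{8,9\}$. Given tame masks $\xi_1,\dots,\xi_p$ on $\RR^{d-1}$, the \emph{mask circuit} applies them alternately in position and in momentum:
\begin{equation}\label{eq:circuit}
\Psi=\cdots e^{i\xi_3(\hat y)}e^{i\xi_2(\hat p)}e^{i\xi_1(\hat y)}\,\phi_\sigma^{\otimes(d-1)} .
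\end{equation}
Its output $Y$ is a measurement of position if $p=8$, and of momentum if $p=9$.

We use $x_0$ as a clock. Let $\Delta\le\rho\lesssim\Delta$ and $|y_*|\lesssim\Delta$. Put $c_0=0$, $c_t=5(t-1)\Delta$ for $1\le t\le p$, and $c_{p+1}=5p\Delta+2\rho$. With $\epsilon_t=(-1)^{\lfloor(t-1)/2\rfloor}$, $x_*=(c_{p+1},y_*)$ and $\omega=\chi(|x-x_*|^2/\rho^2)$, define
\begin{align}
V(x)&=V_0-\sum_{t=1}^p\frac1{\gamma_t}\,\chi\Bigl(\frac{x_0-c_t}{\Delta}\Bigr)\bigl[(c_{t+1}+c_{t-1})x_0+\xi_t(\epsilon_ty)\bigr],\label{eq:V}\\
C(x)&=(1-\omega)\bigl(\tfrac12|x|^2+V(x)\bigr)+\tfrac12\,\omega\,\bigl(|x-x_*|^2-\rho^2\bigr).\label{eq:C}
\end{align}
Here $V_0$ is a constant multiple of $\Delta^2$, large enough that $V\ge0$. It depends on the masks only through the constants in their tameness bounds.

\begin{prop}[One cost for all steps]\label{prop:compile}
The cost \eqref{eq:C} is a $(k,L)$-smooth well of radius $\rho$, with $L$ constant. Suppose $|Y-y_*|\le\rho/20$ with probability $1-O(1/d)$. Then, with probability $1-O(1/d)$, CV-QAOA with the schedule \eqref{eq:angles} gives $|X-x_*|\le\rho/10$, and hence $C(X)\le0.99\min C$.
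\end{prop}

\begin{proof}
Each summand of \eqref{eq:V} is tame. The function $\omega$ is a cutoff supported in $x_0>5p\Delta$, where $V=V_0$. So $C-\frac12|x|^2-V$ is $\omega$ times an affine function, and it is tame as well. This bounds the derivatives of $C$. Outside the ball $|x-x_*|\le\rho$, both terms of \eqref{eq:C} are nonnegative. Also $|x_*|\lesssim\rho$.

Let $\mathsf L=e^{i|\hat x|^2/2}$. The kernel of $e^{-i\hat B}$ is proportional to $e^{i|x-x'|^2/2}$, so $e^{-i\hat B}=\mathsf L\cF\mathsf L$ up to a global phase. Under \eqref{eq:angles}, the term $\frac12|x|^2$ of the cost cancels every factor $\mathsf L$ except the last, which does not affect $X$. Step $t$ therefore consists of the phase $e^{-i\gamma_t(C-|x|^2/2)}$ followed by $\cF$. On the slab $|x_0-c_t|\le\Delta$ this phase equals, up to a constant,
\[
e^{i(c_{t+1}+c_{t-1})x_0}\,e^{i\xi_t(\epsilon_ty)} .
\]

Consider the ideal circuit that applies this product on all of $\RR^d$. Since $\cF^{-1}\hat x\cF=\hat p$ and $\cF^{-1}\hat p\cF=-\hat x$, the $y$ coordinates end in the state $\cF^p\Psi$. As $\cF^4=1$, their final position is distributed as $Y$. The clock stays an unentangled Gaussian whose position has standard deviation $\sigma$ or $1/(2\sigma)$. By induction, its mean position and momentum before step $t$ are $(c_t,-c_{t-1})$.

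The ideal state thus lies outside the $t$th slab with probability at most $2e^{-d/2}$. Replacing the phases one at a time shows that the true and ideal final states differ by $O(e^{-d/4})$. The ideal clock ends within $\rho/20$ of $c_{p+1}$ with probability $1-e^{-\Omega(d)}$, and the claim follows.
\end{proof}

\section{Discrete Fourier circuits from Gaussian states}\label{sec:register}

In this section we use six masks to prepare a register of qudits. Each later mask can apply an arbitrary diagonal gate, in the computational basis or in the Fourier basis.

\subsection{An exact comb in one dimension}

A small constant error in each mode would ruin a state of $d$ modes. The support property in the next lemma is exact. The proof is in Appendix~\ref{app:band}.

\begin{lemma}[Exact band-limiting]\label{lem:band}
There is a constant $R$ such that, for each $\sigma\ge1$, there are real functions $\mu_1,\dots,\mu_4$ with $\|\mu_i\|_{C^k}\lesssim1$ for which
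\[
\tau=e^{i\mu_4(\hat x)}e^{i\mu_3(\hat p)}e^{i\mu_2(\hat x)}e^{i\mu_1(\hat p)}\phi_\sigma
\]
satisfies $\operatorname{supp}\hat\tau\subseteq[-2R,2R]$ and $\int\kappa^4|\hat\tau|^2\le\sigma^{-4}$. If $\sigma=1$, then also $|\tau(x)|\lesssim(1+|x|)^{-4}$.
\end{lemma}

Put $b=\max\{10^4,8R\}$ and $a=2\pi/b$. Choose a smooth real function $\alpha$ with $\alpha(x+a/2)=-\alpha(x)$, equal to $\pi/4$ within $a/8$ of $a/2$. Choose a smooth real $2b$-periodic function $\vartheta$ equal to $0$ within $b/4$ of $0$, and to $\pi/2$ within $b/4$ of $b$.

The frequencies of $\cos\alpha$ are even multiples of $b$, and those of $\sin\alpha$ are odd multiples. Since $2R\le b/4$,
\begin{equation}\label{eq:comb}
e^{i\vartheta(\hat p)}e^{i\alpha(\hat x)}\tau=(\cos\alpha+i\cdot i\sin\alpha)\tau=u\tau,\qquad u:=\cos\alpha-\sin\alpha .
\end{equation}
The function $u$ has period $a$ and mean square $1$. It vanishes within $a/8$ of every cell boundary $a(\ZZ+\frac12)$.

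Choose $N\ge d/4$ coordinates of $y$ as the \emph{register}. The \emph{preparation masks} are $\xi_1=0$ and the masks $\xi_2,\dots,\xi_6$ obtained by summing, respectively,
\[
\mu_1,\quad\mu_2,\quad\mu_3,\quad\mu_4+\alpha,\quad\vartheta
\]
over the register. They are tame, and they leave the register in the state $(u\tau)^{\otimes N}$.

\subsection{Arbitrary diagonal gates with bounded Hessian}

On the torus $\RR^N/\ZZ^N$ we use the metric
\[
D(\nu,\nu')=\Bigl(\sum_i\sin^2\pi(\nu_i-\nu_i')\Bigr)^{1/2}.
\]
Put $r=\pi\sqrt{2N}/(b\sigma)$. The assumption $\sigma\le\sqrt d$ gives $r\gtrsim1$; this is its essential use.

Let $q$ be prime and $\eq(t)=e^{2\pi it/q}$. Give $\FF_q^\ell$ the uniform probability measure, so that the characters $e_z(g)=\eq(z\cdot g)$ form an orthonormal basis. For $G\in\FF_q^{\ell\times N}$ put $\nu_z=G^\top z/q$. The \emph{label} of $x\in\RR^N$ is $G\lfloor x/a\rceil\in\FF_q^\ell$, where $\lfloor\cdot\rceil$ rounds each coordinate to the nearest integer.

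Fix a smooth $a$-periodic function $h$ that vanishes on $[-3a/8,3a/8]$ and equals $2$ near $a/2$. For $\theta:\FF_q^\ell\to[0,2\pi)$ define
\begin{equation}\label{eq:digital}
\xi^{\rm X}_\theta(x)=\theta\bigl(G\lfloor x/a\rceil\bigr)\,\chi\Bigl(\sum_ih(x_i)^2\Bigr),\qquad
\xi^{\rm P}_\theta(\kappa)=\sum_z\theta(z)\,\chi\Bigl(\frac{D(\kappa/b,\nu_z)^2}{r^2}\Bigr).
\end{equation}

\begin{prop}[Encoded register]\label{prop:register}
Suppose $D(\nu_z,0)>3r$ for every $z\ne0$. Then the masks \eqref{eq:digital} are tame, uniformly in $\theta$. There is a state $\Psi_0$ within $O(d^{-1/2})$ of $(u\tau)^{\otimes N}$ such that
\[
(\iota F)(x)=F\bigl(G\lfloor x/a\rceil\bigr)\,\Psi_0(x)
\]
is an isometry from $L^2(\FF_q^\ell)$ to $L^2(\RR^N)$ with the following properties.
\begin{enumerate}
\item[(a)] The momentum of $\iota e_z$ is supported in $\{D(\kappa/b,\nu_z)\le r\}$.
\item[(b)] $e^{i\xi^{\rm X}_\theta(\hat x)}\iota F=\iota(e^{i\theta}F)$ and $e^{i\xi^{\rm P}_\theta(\hat p)}\iota e_z=e^{i\theta(z)}\iota e_z$.
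\item[(c)] For a constant $K_0$, the momentum of any unit vector $\iota F$ has norm at most $K_0\sqrt d$ with probability $1-O(1/d)$.
\end{enumerate}
\end{prop}

\begin{proof}
The mask $\xi^{\rm X}_\theta$ vanishes near every cell boundary. Inside each cell it is a bounded multiple of a bump from Lemma~\ref{lem:bump}. The terms of $\xi^{\rm P}_\theta$ are also such multiples, and their supports are disjoint because $2\sqrt2<3$. So both masks are tame.

Under $|\hat\tau^{\otimes N}|^2$, the variable $|\kappa|^2$ has mean at most $N/\sigma^2$ and variance at most $N/\sigma^4$. Hence $|\kappa|\le\sqrt{2N}/\sigma$ with probability at least $1-1/N$. Project $\tau^{\otimes N}$ onto this event and normalize, and call the result $\tau_*$. Put $\Psi_0=u^{\otimes N}\tau_*$. On states with momentum in $[-2R,2R]^N$, multiplication by $u^{\otimes N}$ agrees with the unitary in \eqref{eq:comb}. So $\Psi_0$ is a unit vector within $O(d^{-1/2})$ of $(u\tau)^{\otimes N}$.

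Represent $\nu=\nu_z$ in $[-\frac12,\frac12]^N$. Then
\[
(\iota e_z)(x)=e^{ib\nu\cdot x}\,\tau_*(x)\prod_iu_{\nu_i}(x_i),\qquad u_\lambda(t)=e^{2\pi i\lambda(\lfloor t/a\rceil-t/a)}u(t).
\]
Each $u_\lambda$ has period $a$ and mean square $1$. It is smooth, uniformly in $|\lambda|\le\frac12$, because $u$ vanishes near the jumps of the rounding. Expand each $u_{\nu_i}$ in a Fourier series. The translates of $\hat\tau_*$ by $b\ZZ^N$ have disjoint supports, so the momentum of $\iota e_z$ is distributed as
\[
b(\nu+J)+\kappa',\qquad\kappa'\sim|\hat\tau_*|^2 .
\]
Here $J\in\ZZ^N$ has independent coordinates with $\EE J_i^4\lesssim1$.

Since $D(\kappa'/b,0)\le\pi|\kappa'|/b\le r$, we obtain (a). The unit vectors $\iota e_z$ then have disjoint momentum supports, so $\iota$ is an isometry. The first identity in (b) holds because $h=0$ on the support of $u$, and the second follows from (a). Finally, the momentum law of $\iota F$ is a mixture of the laws above. Chebyshev's inequality for $|J|^2$ gives (c).
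\end{proof}

\section{The Holographic Well problem}\label{sec:well}

In this section we construct the hard family. One mask scatters the state onto hidden diffraction peaks. A second mask, written only on those peaks, refocuses it onto a hidden coset of a coarse lattice. A third, written only near that coset, pushes it towards the minimizer. Classical queries will miss the peaks, the coset and the well.

\subsection{Construction and quantum algorithm}

Let $n=\lfloor(d-1)/3\rfloor$ and write $y=(y_1,y_2,y_3)$ with $y_1,y_2\in\RR^n$. The register is $(y_1,y_2)$, so $r=2\pi\sqrt n/(b\sigma)$. The block $y_3$ has at least $n$ coordinates. Fix a prime $q\in[b\sigma,2b\sigma]$ and define the integer $m$ by
\begin{equation}\label{eq:m}
100^n\le q^{n-m}<q\cdot100^n .
\end{equation}
Since $q\ge10^4$, we have $m\ge(n-1)/2$. Put $r_1=\sqrt n/3000$.

\begin{lemma}[A code with a well-separated dual]\label{lem:code}
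A $D$-ball of radius $3r_1$ contains at most $(q/400)^n$ of the points $c/q$ with $c\in\FF_q^n$. Moreover, there is $H\in\FF_q^{m\times n}$ of rank $m$ such that
\[
D(H^\top z/q,0)>3r\quad(z\ne0),\qquad D(c/q,0)>3r_1\quad(c\ne0,\ Hc=0).
\]
\end{lemma}

\begin{proof}
Use $|\sin\pi t|\ge2|t|$ for $|t|\le\frac12$. The points $c/q$ in a $D$-ball of radius $\lambda\sqrt n$ correspond to distinct integer points in a Euclidean ball of radius $\lambda q\sqrt n/2$. The unit cubes around them lie in a ball of radius $(\lambda q+1)\sqrt n/2$, whose volume is at most $(2.1(\lambda q+1))^n$. For radius $3r_1$ this is at most $(q/400)^n$. For radius $3r$ we have $\lambda q\le12\pi$, and it is at most $82^n$.

Choose $H$ uniformly among matrices of rank $m$. A fixed nonzero vector lies in its row space with probability at most $q^{m-n}$, and in its kernel with probability at most $q^{-m}$. By \eqref{eq:m}, the required inequalities fail with probability at most $0.82^n+q4^{-n}<1$.
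\end{proof}

Fix such an $H$ and use Proposition~\ref{prop:register} with $G=H\oplus H$. Labels are pairs $(g_1,g_2)\in\FF_q^m\times\FF_q^m$. Since $q$ is odd, the quadratic Gauss sum gives
\begin{equation}\label{eq:gauss}
\eq(g\cdot g)=q^{-m/2}\sum_{z\in\FF_q^m}\lambda(z)\,\eq(z\cdot g),\qquad|\lambda(z)|=1 .
\end{equation}

\begin{problem}[Holographic Well]\label{prob}
An instance is specified by the following hidden data:
\begin{itemize}
\item a subspace $A\le\FF_q^m$ of dimension $\lfloor m/2\rfloor$;
\item a function $f:\FF_q^m\to\{\pm1\}$, constant on the cosets of $A$, whose mean $\bar f$ satisfies $|\bar f|\le d^{-1/2}$;
\item a vector $s\in\FF_q^m$ and a unit vector $v$ in the $y_3$ block.
\end{itemize}
Define $\theta_7$ and $\theta_8$ by
\[
e^{i\theta_7(g_1,g_2)}=f(g_1)\,\eq(g_2\cdot g_2),\qquad
e^{i\theta_8(z_1,z_2)}=\begin{cases}\overline{\lambda(z_2)}\,\eq(-z_2\cdot s),&z_1\in A^\perp\setminus\{0\},\\1,&\text{otherwise.}\end{cases}
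\]
Let $\rho=20(K_0+1)\Delta$. After the preparation masks, take $\xi_7=\xi^{\rm X}_{\theta_7}$, $\xi_8=\xi^{\rm P}_{\theta_8}$ and
\[
\xi_9(y)=\zeta_s(y_2)\,\chi\Bigl(\frac{v\cdot y_3}{\Delta}\Bigr)\,4\rho\,v\cdot y_3,\qquad
\zeta_s(y_2)=\sum_{c\in\FF_q^n:\,Hc=s}\chi\Bigl(\frac{D(y_2/(qa),\,c/q)^2}{r_1^2}\Bigr).
\]
Let $C$ be the cost \eqref{eq:C} with $p=9$ and $y_*=(0,0,4\rho v)$. Given oracle access to $C$, find a point with $C<0$.
\end{problem}

\begin{thm}[Nine steps solve the Holographic Well]\label{thm:quantum}
There is a constant $L=L(k)$ such that every instance of Problem~\ref{prob} is a $(k,L)$-smooth well of radius $\Theta(\sigma\sqrt d)$. On every instance, nine-step CV-QAOA with the schedule \eqref{eq:angles} satisfies $C(X)\le0.99\min C$ with probability $1-O(1/d)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:code}, the terms of $\zeta_s$ have disjoint supports. Since $qa\asymp\sigma$ and $r_1\asymp\sqrt d$, Lemma~\ref{lem:bump} in the variable $y_2/(qa)$ shows that $\zeta_s$ is a cutoff. So $\xi_9$ is tame, and the first claim follows from Proposition~\ref{prop:compile}.

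Up to an error $O(d^{-1/2})$ in norm, the register after six masks is $\iota1$. The seventh mask produces the encoded function $f(g_1)\eq(g_2\cdot g_2)$. The Fourier coefficients of $f-\bar f$ are supported on $A^\perp\setminus\{0\}$. By \eqref{eq:gauss}, the eighth mask therefore produces
\[
\bigl(f(g_1)-\bar f\bigr)\,q^{m/2}\mathbf 1\{g_2=s\}+\bar f\,\eq(g_2\cdot g_2).
\]
This is within $2d^{-1/2}$ of the unit vector $F_s=f(g_1)\,q^{m/2}\mathbf 1\{g_2=s\}$.

On the support of $\iota F_s$, the vector $c=\lfloor y_2/a\rceil$ satisfies $Hc=s$ and
\[
D\bigl(y_2/(qa),\,c/q\bigr)\le\frac{\pi\sqrt n}{2q}\le r_1 .
\]
Hence $\zeta_s=1$ there. The block $y_3$ is still Gaussian, and $|v\cdot y_3|\le\Delta$ except with probability $2e^{-d/2}$. So the ninth mask acts as $e^{4i\rho v\cdot y_3}$, up to an exponentially small error.

The final state is thus within $O(d^{-1/2})$ of the product of $\iota F_s$ and a Gaussian whose momentum has law $\cN(4\rho v,I/4\sigma^2)$. In this product state, Proposition~\ref{prop:register}(c) gives
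\[
|Y-y_*|\le(K_0+1)\sqrt d\le\rho/20
\]
with probability $1-O(1/d)$. The projection of the true state onto the complementary event therefore has norm $O(d^{-1/2})$. Proposition~\ref{prop:compile} completes the proof.
\end{proof}

\subsection{Explicit cost functions}

\begin{thm}[Smooth wells that encode factoring]\label{thm:factor}
There is a constant $L=L(k)$ with the following property. For every large product $M$ of two distinct odd primes, there is a $(k,L)$-smooth well $C_M$ of radius $\Theta(\sqrt d)$, with $d=\mathrm{poly}(\log M)$, such that:
\begin{enumerate}
\item eight-step CV-QAOA with $\sigma=1$ and the schedule \eqref{eq:angles} satisfies $C_M(X)\le0.99\min C_M$ with probability $1-O(1/d)$;
\item on any box of polynomial size, polynomial-size classical circuits with input $(M,x)$ evaluate $C_M(x)$ to inverse-polynomial accuracy;
\item any $x$ with $C_M(x)<0$ yields the factors of $M$ in polynomial time.
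\end{enumerate}
\end{thm}

\begin{proof}
Kitaev's version~\cite{Kitaev} of Shor's algorithm~\cite{Shor} prepares a uniform superposition and applies phase gates to some qubits. It then computes a classical function $E$ into a work register, measures the original qubits in the Hadamard basis, and postprocesses classically. Here $E$ consists of the base and a power of it modulo $M$. Up to Hadamard gates, the work register is a uniform register $g'$ carrying the phase $(-1)^{g'\cdot E}$.

Running polynomially many copies in parallel thus gives $\ell=\mathrm{poly}(\log M)$ and efficiently computable functions $\theta$ and $\mathrm{out}$ on $\FF_2^\ell$ with the following property. If $z$ is drawn with probability $|\langle e_z,e^{i\theta}\rangle|^2$, then with probability $1-O(1/M)$ the string $\mathrm{out}(z)\in\FF_2^\ell$ is the binary expansion $w_*$ of the smaller prime factor.

Let $G\in\FF_2^{\ell\times n}$, with $n=\mathrm{poly}(\ell)$, generate an explicit code that corrects $n/8$ errors in polynomial time~\cite{Forney}. Take $d=2n+1$, with a clock, a register of $n$ modes, and a pointer of $n$ modes. For $z\ne0$ we have $D(\nu_z,0)>\sqrt n/2>3r$, so Proposition~\ref{prop:register} applies with $q=2$. Put $v(w)=(-1)^{G^\top w}/\sqrt n$ and $v_z=v(\mathrm{out}(z))$. After the preparation masks, take $\xi_7=\xi^{\rm X}_\theta$ and
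\[
\xi_8(\kappa,\kappa')=-\sum_z\chi\Bigl(\frac{D(\kappa/b,\nu_z)^2}{r^2}\Bigr)\chi\Bigl(\frac{v_z\cdot\kappa'}{\Delta}\Bigr)\,4\rho\,v_z\cdot\kappa',
\]
where $\kappa'$ is the momentum of the pointer. Now $r\asymp\Delta$, so the first factors are cutoffs with disjoint supports, and $\xi_8$ is tame. Let $C_M$ be \eqref{eq:C} with $p=8$ and $y_*=(0,4\rho v(w_*))$.

On the component $\iota e_z$, the eighth mask translates the pointer by $4\rho v_z$, up to an exponentially small error. These components have disjoint supports in $\kappa$. So the final state is within $O(d^{-1/2})$ of the product of $\iota(e^{i\theta})$ and a unit Gaussian centered at $4\rho v(w_*)$. We have $|\iota(e^{i\theta})|=|\Psi_0|$, and $|u\tau|^2$ has a bounded fourth moment by Lemma~\ref{lem:band}. Chebyshev's inequality gives $|Y-y_*|\le K_1\sqrt d$ with probability $1-O(1/d)$, where $K_1\ge1$ does not depend on $\rho$. Taking $\rho=20K_1\sqrt d$ proves the first claim.

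The preparation masks are sums of fixed univariate Lipschitz functions. They can be read from polynomial-size tables that do not depend on $M$. The mask $\xi_7$ is explicit. If the term $z$ of $\xi_8$ is nonzero, then $\lfloor2\kappa/b\rceil\bmod2$ differs from $G^\top z$ in at most $4r^2<n/8$ places, so decoding finds $z$.

Finally, if $|x-x_*|\le\sqrt2\rho$, the signs of the pointer differ from those of $v(w_*)$ in at most $n/8$ places. Decoding them returns $w_*$, which proves the third claim. To evaluate the well at an arbitrary $x$, decode the signs to a string $w$ and test whether $w\mid M$ and $1<w<\sqrt M$. If the test passes, $x_*$ is known. Otherwise $\omega(x)=0$. This proves the second claim.
\end{proof}

\section{Complexity of classical algorithms}\label{sec:classical}

In this section we prove the exponential lower bound. We then show that it cannot be extended to wider initial states.

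\subsection{The Holographic Well}

\begin{thm}[Classical lower bound]\label{thm:classical}
There is a constant $c>0$ such that any classical algorithm making $Q\ge1$ queries solves a uniformly random instance of Problem~\ref{prob} with probability at most $Q^22^{-cd}$. Conversely, $2^{O(d)}$ queries suffice for every $(k,L)$-smooth well of known radius.
\end{thm}

\begin{proof}
For the upper bound, query a $\rho/2$-net of the ball $|x|\le L\rho$.

For the lower bound, fix the random choices of the algorithm and count its output as one more query. We first drop the promise on $\bar f$. It holds with probability at least $1-dq^{-m/2}\ge\frac12$, so restoring it at most doubles the success probability.

Define a reference cost $C^{\rm ref}=\frac12|x|^2+V\ge0$ from \eqref{eq:V}, with $\xi_8=\xi_9=0$ and with $f$ replaced by a uniformly random function $f_0:\FF_q^m\to\{\pm1\}$. Run the algorithm on $C^{\rm ref}$. Its queries are independent of $(A,s,v)$. Give each query the label $H\lfloor\epsilon_7y_1/a\rceil$, and consider four bad events.
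\begin{enumerate}
\item Two distinct labels differ by an element of $A$. For each pair, the probability is at most $q^{-m/2}$.
\item A query has $D(\epsilon_8(y_1,y_2)/b,\nu_z)\le\sqrt2r$ with $z_1\in A^\perp\setminus\{0\}$. At most one $z$ satisfies the distance condition, so for each query the probability is at most $q^{-\lfloor m/2\rfloor}$.
\item A query has $D(y_2/(qa),c'/q)\le\sqrt2r_1$ for some $c'$ with $Hc'=s$. By Lemma~\ref{lem:code} and \eqref{eq:m}, for each query the probability is at most $(q/400)^nq^{-m}\le q4^{-n}$.
\item A query has $|y_3-4\rho v|\le\sqrt2\rho$. This forces $y_3\neq0$ and $v\cdot y_3\ge\frac{\sqrt3}2|y_3|$. A cap $\{v\cdot e\ge t\}$ of the unit sphere in dimension at least $n$ has measure at most $e^{-nt^2/2}$~\cite{Ball}. So for each query the probability is at most $e^{-3n/8}$.
\end{enumerate}
Since $m\ge(n-1)/2$ and $q=O(\sqrt d)$, their union has probability at most $Q^22^{-\Omega(d)}$.

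Now couple $f$ to this run. Give each visited coset of $A$ the value of $f_0$ at the first label visited in it, and give the other cosets fresh signs. Each first visit reveals a new independent sign. So $f$ has the correct distribution given $(A,s,v)$.

Near a query, the seventh mask either vanishes or depends on $f$ only through its value at the label. Hence, if no bad event occurs, $C$ and $C^{\rm ref}$ agree in a neighborhood of every query. The run on $C$ is then identical to the reference run, and its output has nonnegative cost.
\end{proof}

\subsection{Dequantization at every depth and width}\label{sec:dequant}

Now let $p$, $\sigma>0$ and the real angles be arbitrary. Draw independent $\tilde X_0\sim\cN(0,\sigma^2I)$ and $\tilde P_0\sim\cN(0,I/4\sigma^2)$, and run gradient descent with momentum:
\begin{equation}\label{eq:classical}
\tilde P_t=\tilde P_{t-1}-\gamma_t\nabla C(\tilde X_{t-1}),\qquad\tilde X_t=\tilde X_{t-1}+\beta_t\tilde P_t .
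\end{equation}
Let $W_1$ denote the least expected Euclidean distance over all couplings of two laws.

\begin{thm}[Dequantization]\label{thm:dequant}
Let $\nabla C$ be $L$-Lipschitz, and put $\bar\beta=\sum_t|\beta_t|$ and $\bar\gamma=\sum_t|\gamma_t|$. The output $X$ of \eqref{eq:qaoa} satisfies
\[
W_1(X,\tilde X_p)\le25\,d\,\sqrt{\bar\beta}\;e^{L\bar\beta\bar\gamma}.
\]
\end{thm}

The proof is in Appendix~\ref{app:dequant}. Letting $\bar\beta\to0$ at fixed $\bar\beta\bar\gamma$ extends the point-like dequantization of~\cite{BLZ}, for the output distribution, to all depths and widths. At fixed angles we obtain the threshold.

\begin{cor}[Sharpness]\label{cor:sharp}
Let $L,\bar\beta,\bar\gamma$ be bounded and let $\sigma/\sqrt d\to\infty$. Suppose that CV-QAOA achieves $C(X)\le0.99\min C$ with probability $1-o(1)$ on a $(2,L)$-smooth well of radius $\rho=\Omega(\sigma\sqrt d)$. Then $p+1$ classical queries find $x_*$ with probability $1-o(1)$.
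\end{cor}

\begin{proof}
Here $W_1(X,\tilde X_p)=O(d)=o(\rho)$, and $|X-x_*|\le\rho/10$ with probability $1-o(1)$. By Markov's inequality, $|\tilde X_p-x_*|<\rho$ with probability $1-o(1)$. In that case $x_*=\tilde X_p-\nabla C(\tilde X_p)$.
\end{proof}

In the other direction, take $\sigma=\sqrt d$ in Theorems~\ref{thm:quantum} and~\ref{thm:classical}, so that $\rho\asymp d$. The factor $d$ in Theorem~\ref{thm:dequant} then cannot be replaced by $o(d)$, even if \eqref{eq:classical} is replaced by an arbitrary classical algorithm with $2^{o(d)}$ queries.

\section{Discussion and Outlook}

Constant-depth CV-QAOA with constant angles can be exponentially more query-efficient than every classical algorithm on costs with dimension-free smoothness. No general dequantization theorem can therefore rest on shallow depth and bounded derivatives alone. At fixed angles and Hessian, CV-QAOA can find classically hidden wells of radius up to order $d$, and no larger.

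Our instances are engineered, and the constant $L$ is very large. The theorems make no prediction for standard benchmarks, and we have not analyzed hardware noise. We also do not know the least number of steps that gives the separation.

Two further questions seem natural. Our masks use functions that vanish on intervals. Does a separation at constant relative accuracy survive for costs that are real analytic with dimension-free bounds? Our schedule also consists of pulses. Can QHD with a monotone schedule achieve the same advantage in constant time?

\begin{thebibliography}{99}\small
\bibitem{QHD} J.~Leng, E.~Hickman, J.~Li and X.~Wu. Quantum Hamiltonian descent. arXiv:2303.01471.
\bibitem{Verdon} G.~Verdon, J.~M.~Arrazola, K.~Br\'adler and N.~Killoran. A quantum approximate optimization algorithm for continuous problems. arXiv:1902.00409.
\bibitem{BLZ} S.~Bharadwaj, D.~Luo and L.~Zhou. CV-QAOA: Efficient low-depth quantum optimization of continuous variables. arXiv:2610.06815.
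\bibitem{LWWZ} J.~Leng, K.~Wu, X.~Wu and Y.~Zheng. (Sub)exponential quantum speedup for optimization. arXiv:2504.14841.
\bibitem{Depth} D.~Herman, G.~Ozgul, S.~Boulebnane, J.~L.~Kim, R.~Shaydulin and S.~Chakrabarti. The power of depth in QAOA. arXiv:2612.17208.
\bibitem{LZW} J.~Leng, Y.~Zheng and X.~Wu. A quantum-classical performance separation in nonconvex optimization. arXiv:2311.00811.
\bibitem{Mechanisms} D.~Herman et al. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385.
\bibitem{Zheng} Y.~Zheng. Vanilla adiabatic quantum optimization can have subexponential advantage. arXiv:2611.24035.
\bibitem{FGG} E.~Farhi, J.~Goldstone and S.~Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028.
\bibitem{Simon} D.~R.~Simon. On the power of quantum computation. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{Szegedy} M.~Szegedy. Quantum advantage for combinatorial optimization problems, simplified. arXiv:2212.12572.
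\bibitem{Zernike} F.~Zernike. Phase contrast, a new method for the microscopic observation of transparent objects. \emph{Physica} 9, 1942.
\bibitem{Talbot} A.~W.~Lohmann and J.~A.~Thomas. Making an array illuminator based on the Talbot effect. \emph{Appl. Opt.} 29, 1990.
\bibitem{GKP} D.~Gottesman, A.~Kitaev and J.~Preskill. Encoding a qubit in an oscillator. \emph{Phys. Rev. A} 64, 012310, 2001.
\bibitem{HP} J.~Harrington and J.~Preskill. Achievable rates for the Gaussian quantum channel. \emph{Phys. Rev. A} 64, 062301, 2001.
\bibitem{Heller} E.~J.~Heller. Wigner phase space method: Analysis for semiclassical applications. \emph{J. Chem. Phys.} 65, 1976.
\bibitem{GP} F.~Golse and T.~Paul. The Schr\"odinger equation in the mean-field and semiclassical regime. \emph{Arch. Ration. Mech. Anal.} 223, 2017.
\bibitem{CH} J.~Cotler and F.~Hern\'andez. An Egorov theorem for Wasserstein distances. arXiv:2509.07185.
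\bibitem{Kitaev} A.~Yu.~Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
\bibitem{Shor} P.~W.~Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{Forney} G.~D.~Forney. \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{AP} A.~B.~Aleksandrov and V.~V.~Peller. Operator Lipschitz functions. \emph{Russian Math. Surveys} 71, 2016.
\end{thebibliography}

\appendix

\section{Exact band-limiting of a Gaussian}\label{app:band}

In this appendix we prove Lemma~\ref{lem:band}. The first mask gives the Gaussian polynomial tails, which makes its high-frequency part small \emph{relative to the wavefunction at every point}. A quarter-wave shift of the low frequencies, as in phase contrast, then lets two real masks act as one complex correction. A contraction argument makes this correction exact.

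\paragraph{Step 1: polynomial tails.}
Write $\phi=\phi_\sigma$, $w(x)=(1+|x|)^{-k-2}$ and $\bar w=w*\phi$. Splitting the convolution integral at $|t|=|x|/2$ gives $w*w\le A_0w$ for a constant $A_0$. We also have
\begin{equation}\label{eq:weight}
\bar w(x-t)\le\frac{\bar w(x)}{w(t)},\qquad\bar w\gtrsim\sigma^{-1/2}w,\qquad|\phi^{(j)}|\lesssim\bar w\quad(0\le j\le k).
\end{equation}
The first inequality is inherited from $w$. The second follows by restricting the convolution to the interval $[-1,1]$, where $\phi\gtrsim\sigma^{-1/2}$. For the third, note that $|\phi(t+it')|\le e^{1/4}\phi(t)$ when $|t'|\le1$. Cauchy's estimate, averaged over radii in $[\frac12,1]$, then gives $|\phi^{(j)}(x)|\lesssim\int_{-1}^1\phi(x-t)\,dt\lesssim\bar w(x)$.

Let $\mu_1(\kappa)=A_0^{-1}\int w(t)e^{-i\kappa t}\,dt$. This function is real and has bounded $C^k$ norm. Put
\[
\psi=e^{i\mu_1(\hat p)}\phi=\phi+\sum_{l\ge1}\frac{i^l}{l!\,A_0^l}\,w^{*l}*\phi .
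\]
Since $0\le w^{*l}*\phi\le A_0^{l-1}\bar w$, we get $\operatorname{Im}\psi\ge A_0^{-1}\bar w\,(1-\sum_{l\ge3}1/l!)\ge\bar w/(2A_0)$. Differentiating the series and using \eqref{eq:weight}, we conclude that
\begin{equation}\label{eq:psi}
|\psi|\gtrsim\bar w,\qquad|\psi^{(j)}|\lesssim\bar w\quad(0\le j\le k).
\end{equation}

\paragraph{Step 2: a quarter-wave shift.}
For $R\ge1$ let $\mu_3(\kappa)=\frac\pi2\chi(\kappa/R)$ and $S=e^{i\mu_3(\hat p)}$. The operator $S-1$ produces only momenta in $[-2R,2R]$. It is convolution with $R\,g(R\,\cdot)$ for a fixed Schwartz function $g$. On the space $C_b$ of bounded continuous complex functions, with the supremum norm, define
\[
TF=\psi^{-1}(S-1)(\psi F).
\]
By \eqref{eq:weight} and \eqref{eq:psi}, $\|T\|\lesssim\int|g|/w\lesssim1$, uniformly in $R$ and $\sigma$. Putting derivatives on the kernel also gives $\|TF\|_{C^k}\lesssim R^k\|F\|_\infty$.

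Write $T1=i-1+\varepsilon$, so that $\varepsilon=\psi^{-1}e^{i\mu_1(\hat p)}(S-i)\phi$. The Fourier transform of $(S-i)\phi$ vanishes on $[-R,R]$, and $\hat\phi$ is a constant multiple of $\sigma^{1/2}e^{-\sigma^2\kappa^2}$. So this transform and its first $k+2$ derivatives have $L^1$ norm $\lesssim e^{-\sigma^2R^2/2}$. Hence $|(S-i)\phi|\lesssim e^{-\sigma^2R^2/2}w$. The operator $e^{i\mu_1(\hat p)}$ preserves this bound because $w*w\le A_0w$. Therefore
\begin{equation}\label{eq:residual}
\delta:=\|\varepsilon\|_\infty\lesssim\sigma^{1/2}e^{-\sigma^2R^2/2}.
\end{equation}

\paragraph{Step 3: the exact correction.}
For $\eta=\eta_1+i\eta_2\in C_b$, with $\eta_1,\eta_2$ real, put
\[
E(\eta)=e^{i\eta_2}\bigl(e^{i\eta_1}+Te^{i\eta_1}\bigr)-T\Bigl(\frac i{i-1}+i\eta_1\Bigr).
\]
Direct calculation gives $E(0)=-\varepsilon/(i-1)$. The real-linear derivative of $E$ at $0$ is
\[
\eta\longmapsto i\eta_2(i+\varepsilon)+i\eta_1=i\eta+i\varepsilon\eta_2 .
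\]
The second derivative of $E$ is bounded in terms of $\|T\|$. So on the ball $\|\eta\|_\infty\le2\delta$, the map $\eta\mapsto\eta+iE(\eta)$ has Lipschitz constant $O(\delta)$, uniformly in $R$ and $\sigma$.

By \eqref{eq:residual}, we can fix a constant $R$ such that, for all $\sigma\ge1$, this Lipschitz constant is at most $\frac12$ and $\delta\le1/(40\sigma^2R^2)$. Since $\|E(0)\|_\infty\le\delta$, the map is a contraction of the ball into itself. Its fixed point satisfies $E(\eta)=0$. Multiplying this equation by $\psi$ gives
\[
\tau:=e^{i\eta_2}Se^{i\eta_1}\psi=(S-1)\Bigl[\Bigl(\frac i{i-1}+i\eta_1\Bigr)\psi\Bigr].
\]
The right side has momentum in $[-2R,2R]$. We take $\mu_2=\eta_1$ and $\mu_4=\eta_2$.

\paragraph{Step 4: smoothness and moments.}
The functions $t_1=Te^{i\eta_1}$ and $t_2=T(\frac i{i-1}+i\eta_1)$ have bounded $C^k$ norms. They lie within $O(\delta)$ of $i-1$ and $i$, and at every point
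\[
e^{i\eta_2}(e^{i\eta_1}+t_1)=t_2 .
\]
At $\eta=0$ and $t_1=i-1$, the derivatives of the left side in $\eta_1$ and $\eta_2$ are $i$ and $-1$. These are linearly independent over $\RR$. If $R$ was chosen large enough, the implicit function theorem expresses $\eta(x)$ as a fixed smooth function of $(t_1(x),t_2(x))$. Hence $\|\eta\|_{C^k}\lesssim1$.

Next, $\|\tau-i\psi\|_2\le\|\eta_1\|_\infty+\|\eta_2\|_\infty+\delta\le5\delta$, and $|\hat\psi|=\hat\phi$. Using the support of $\hat\tau$,
\[
\|\kappa^2\hat\tau\|_2\le\|\kappa^2\hat\phi\|_2+20R^2\delta\le\frac{\sqrt3}{4\sigma^2}+\frac1{2\sigma^2}\le\frac1{\sigma^2}.
\]
Finally $|\tau|=|t_2\psi|\lesssim\bar w$. For $\sigma=1$ we have $\phi\lesssim w$, so $\bar w\lesssim w\le(1+|x|)^{-4}$. \qed

\section{Proof of the dequantization bound}\label{app:dequant}

In this appendix we prove Theorem~\ref{thm:dequant}. We first treat one phase by a dyadic decomposition, a device familiar from the theory of operator Lipschitz functions~\cite{AP}.

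Let $\mathcal W[\psi]$ be the Wigner function of a state $\psi$. For $t>0$ put
\[
\Sigma_t=\operatorname{diag}(I/4t,\,tI),\qquad g_{t,y}(x)=(2t/\pi)^{d/4}e^{-t|x-y|^2}.
\]
We use two standard identities. First, the Husimi measure $\cH_t[\psi]=\mathcal W[\psi]*\cN(0,\Sigma_t)$ is the probability measure with density $|\cF(g_{t,y}\psi)(\kappa)|^2$ in $(y,\kappa)$. Second, $e^{-i\beta\hat B}$ transports $\mathcal W$ exactly by the shear $S_\beta(y,\kappa)=(y+\beta\kappa,\kappa)$.

\begin{lemma}[One phase]\label{lem:kick}
Let $\nabla\xi$ be $\Lambda$-Lipschitz, $U=e^{i\xi(\hat x)}$ and $\Phi(y,\kappa)=(y,\kappa+\nabla\xi(y))$. For every state $\psi$,
\[
W_1\bigl(\cH_d[U\psi],\,\Phi_*\cH_d[\psi]\bigr)\le3\Lambda d .
\]
\end{lemma}

\begin{proof}
For bounded $F$ put $\delta_t(F)=\int F\,d\cH_t[U\psi]-\int F\circ\Phi\,d\cH_t[\psi]$. Let $U_y$ be the phase obtained by linearizing $\xi$ at $y$. The two integrals are the expectations of $F(y,\hat p)$ in the unit vectors $(Ug_{t,y}\psi)_y$ and $(U_yg_{t,y}\psi)_y$ of $L^2(dy\,dx)$. We have $|U-U_y|\le\Lambda|x-y|^2/2$, and $g_{t,y}^2$ is a Gaussian density with covariance $I/4t$. So the two vectors differ by at most $\Lambda\sqrt{d(d+2)}/(8t)$, and
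\begin{equation}\label{eq:crude}
|\delta_t(F)|\le\frac{\Lambda d}{2t}\,\|F\|_\infty .
\end{equation}

Now let $F$ also be $1$-Lipschitz. Let $P$ average over a momentum shift with law $\cN(0,tI)$, and let $P'$ average over a position shift with law $\cN(0,I/8t)$. Adding covariances shows that $\int PF'\,d\cH_t=\int P'F'\,d\cH_{2t}$ for every bounded $F'$ and every state. Moreover,
\[
(PF)\circ\Phi=P(F\circ\Phi),\qquad\bigl|(P'F)\circ\Phi-P'(F\circ\Phi)\bigr|\le\Lambda\sqrt{d/8t}.
\]
Hence $|\delta_t(PF)-\delta_{2t}(P'F)|\le\Lambda\sqrt{d/8t}$. Apply \eqref{eq:crude} to $F-PF$, which is bounded by $\sqrt{td}$. This gives
\[
|\delta_t(F)|\le|\delta_{2t}(P'F)|+\frac{\Lambda d^{3/2}}{2\sqrt t}+\Lambda\sqrt{\frac d{8t}} .
\]

The function $P'F$ is again $1$-Lipschitz and bounded by $\|F\|_\infty$, so we can iterate from $t=d$. The remainder tends to zero by \eqref{eq:crude}. Thus
\[
|\delta_d(F)|\le\Lambda\Bigl(\frac d2+\frac1{\sqrt8}\Bigr)\sum_{j\ge0}2^{-j/2}\le3\Lambda d .
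\]
Kantorovich duality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dequant}]
The case $\bar\beta=0$ is trivial. Otherwise, substituting $x=\sqrt{\bar\beta}\,x'$ replaces $(\bar\beta,L)$ by $(1,L\bar\beta)$. So we may assume $\bar\beta=1$.

At each stage of the circuit, let $\beta\in[-1,1]$ be the sum of the mixer angles applied so far, and put $\Sigma=3d\,S_\beta S_\beta^\top$. Then $\Sigma\succeq dI\succeq\Sigma_d$ and $\operatorname{tr}\Sigma\le9d^2$. For the current state $\psi$,
\[
\mathcal W[\psi]*\cN(0,\Sigma)=\cH_d[\psi]*\cN(0,\Sigma-\Sigma_d)
\]
is a probability measure. Let $\mathcal E$ be its $W_1$ distance from the law of the current classical pair $(\tilde X,\tilde P)$. Initially that law is $\mathcal W[\phi_\sigma^{\otimes d}]$, so $\mathcal E\le3d$.

A mixer moves both measures by the same shear, so it multiplies $\mathcal E$ by at most $1+|\beta_t|$. For a cost phase, put $\Lambda=L|\gamma_t|$. The map $\Phi$ is $(1+\Lambda)$-Lipschitz, and Lemma~\ref{lem:kick} contributes an error $3\Lambda d$. Exchanging $\Phi$ with the addition of $Z\sim\cN(0,\Sigma-\Sigma_d)$ contributes
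\[
\EE\,|\Phi(z+Z)-\Phi(z)-Z|\le\Lambda\,\EE|Z|\le3\Lambda d .
\]
So $\mathcal E+6d$ grows by a factor of at most $1+\Lambda$.

At the end of the circuit, $\mathcal E+6d\le9d\,e^{1+L\bar\gamma}\le25d\,e^{L\bar\gamma}$. The position marginal of the smoothed Wigner function is within $3d$ of the law of $X$. Hence $W_1(X,\tilde X_p)\le\mathcal E+3d\le25d\,e^{L\bar\gamma}$.
\end{proof}

\end{document}
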